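# Beyond Semantic Consensus: Unfiltered Text Suffices to Merge Heterogeneous Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated fine-tuning can exchange generated text in place of parameters. The existing convergence bound for this approach is informative only when the pseudo-labels are already accurate, which need not hold when each domain is known to a single client. We prove that sampled text nevertheless suffices. In our protocol, a random client answers each public prompt, the server forwards the answers unread, and every client fits an ensemble of its own models by cross-entropy. For arbitrary finite model classes containing the target, and arbitrary client prompt distributions, every client attains the minimax error rate on every other client's domain. When the public prompts follow the mixture of the clients' distributions, the number of rounds is polylogarithmic in the local sample size and the number of responses is nearly linear in it. Neither grows with model size. We also prove that server-side aggregation cannot replace the ensembles. If each client fits one model by slightly penalized cross-entropy, then every server fails on some instance, even with exponentially more responses than our protocol needs.

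## 1 Introduction

Institutions that fine-tune language models often cannot pool their data, and they rarely use the same architecture. Abourayya, Kleesiek and Kamp [1] propose that they collaborate through generated text. In their protocol, FedCoFiT, clients answer public prompts, the server selects a response from the largest semantic cluster, and clients train on the selected responses. Their stationarity theorem takes the error of these pseudo-labels as an input. It therefore leaves open whether the exchange transfers knowledge.

There are three obstacles to such a transfer. First, the only client that knows a domain can be outvoted by clients that share a misconception. Second, a sampled response carries no probability or confidence score, and open-ended responses may never repeat. Third, training on generated text introduces errors that can accumulate over rounds. This leads to our question: **can models that see only one another's samples each learn what any one of them knows?**

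They can, with no filtering at the server. Suppose that each client has a set of candidate models that fit its private data, and that one candidate is close to the target. We show that a suitable ensemble of these candidates, trained on text from any source, ends essentially no farther from the target than that source. It also stays accurate on the client's own domain. Pooling the clients' text then makes progress whenever their errors on a prompt differ. Once progress stops, every client is about as accurate as the best one on each prompt. We call this protocol **blind co-training**.

The paper makes the following contributions.

- **Nearly lossless merging.** If each client has error at most $\varepsilon$ on its own domain, every client reaches error $(1+5\gamma)\varepsilon$ on every domain that the public prompts cover, for any $\gamma\in(0,1/2]$ (Theorem 1). The model classes need no convexity, smoothness or common parametrization.
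- **The minimax rate with communication independent of model size.** With $n$ examples per client and classes of size $e^d$, the error is $O(d/n)$. The number of responses is nearly linear in $n$ and does not grow with $d$ (Corollary 1).
- **Composition.** Clients that know different steps of a task each learn the whole task (Corollary 2).
- **Limits of consensus.** With single-model clients, every server can be forced to fail for exponentially long (Theorem 2). Random selection is also the only symmetric rule that preserves response distributions (Proposition 1).

## 2 Related Work

Much of the theory of prediction sharing concerns real-valued predictions. Predd et al. [2] treat collaborative kernel regression as successive projection, and Park et al. [3] obtain nearly minimax rates for kernel methods. Afonin and Karimireddy [4] show that repeated distillation degrades kernel models under heterogeneity and that ensembles can repair it. Mansour et al. [5] combine domain experts using the densities of their domains.

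For discrete outputs, the analysis of federated co-training [6] assumes that local accuracy improves over rounds. COSMOS [7] proves risk contraction for classification under expansion, margin and conditioning assumptions, with pseudo-label error at most $1/3$. Dubey and Huo [8] give sharp bandwidth bounds for exchanging quantized logits, with risk bounds for a common parametric family and homogeneous data.

The closest dynamics appear in work on models that train on each other's outputs. Vu et al. [9] use the same unfiltered pooling as we do and prove that knowledge can transfer in linear regression. Wei et al. [10] study the stability and diversity of such networks. To our knowledge, no earlier result gives a finite-sample merging guarantee for general generative classes from sampled responses alone.

Our one-round lemma builds on several ideas. Greedy likelihood fitting of ensembles follows Li and Barron [11]. Bousquet et al. [12] construct an estimator that is nearly as close to every candidate as the data distribution is, in total variation. Mulgund and Pabbaraju [13] use projection onto convex combinations to explain weak-to-strong generalization, with soft labels and a reversed KL objective. Lemma 3 is a variant of the inequalities behind robust Hellinger tests, which also interpolate between square roots of densities [14]. Iterating requires more than a constant-factor guarantee per round: the factor must be close to one, and the potential must be strictly convex in the error on each prompt. The gate defined below provides that convexity.

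## 3 Method

There are $K$ clients, a prompt space $\mathcal X$, and a finite set $\mathcal Y$ of responses, such as all strings up to a given length. A *model* is a conditional distribution $p(y\mid x)$. The clients share a target $p^\star$. Client $i$ has its own prompt distribution $P_i$, and these distributions may have disjoint supports. Public prompts are drawn from a distribution $Q$.

For distributions $a,b$ on $\mathcal Y$, let $h^2(a,b)=1-\sum_y\sqrt{a(y)b(y)}$. The Hellinger distance $h$ is a metric, $h^2$ is convex in each argument, and $h^2\le \mathrm{TV}\le\sqrt2\,h$. For a model $p$ and a measure $P$ on prompts, write

$$u_p(x)=h^2\big(p(\cdot\mid x),p^\star(\cdot\mid x)\big),\qquad \mathrm{err}_P(p)=\int u_p\,dP .$$

This error compares distributions of entire responses, so it penalizes lost diversity as well as wrong answers.

Client $i$ uses its private data only to form a finite **candidate set** $V_i$, consisting of the models of its own architecture that fit those data. The set $V_i$ is never disclosed.

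### 3.1 Blind Co-Training

Fix $\varepsilon,\gamma\in(0,1/2]$ and a step size $\eta$. Put $\Lambda=\ln(1+1/\varepsilon)$ and define the gate

$$\omega(u)=1-\gamma+\frac{\gamma}{\Lambda}\ln\Big(1+\frac u\varepsilon\Big)\in[1-\gamma,1],\qquad u\in[0,1].$$

The **blend** $p\oplus\pi$ of two models is defined on each prompt by

$$\sqrt{(p\oplus\pi)(y\mid x)}\ \propto\ (1-a_x)\sqrt{p(y\mid x)}+a_x\sqrt{\pi(y\mid x)},\qquad a_x=\eta\,\omega\big(h^2(p(\cdot\mid x),\pi(\cdot\mid x))\big).$$

The new member thus gets slightly more weight where it disagrees more. An **ensemble of size $k$** for client $i$ is a model $(\cdots(\pi_1\oplus\pi_2)\cdots)\oplus\pi_k$ with all members in $V_i$. Let $\mathrm{CE}(p)$ denote the average of $-\ln p(y\mid x)$ over the current training pairs.

> **Algorithm 1: Blind co-training**
>
> Each client starts from any $p_i^0\in V_i$. For $t=0,\dots,T-1$:
>
> 1. Draw $M$ fresh prompts from $Q$. For each, an independent uniformly random client $i$ samples one response from $p_i^t$.
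> 2. The server broadcasts the $M$ pairs.
> 3. Each client $i$ sets $p$ to a minimizer of $\mathrm{CE}$ over $V_i$.
> 4. It finds $\pi\in V_i$ minimizing $\mathrm{CE}(p\oplus\pi)$. If this lowers the loss by more than $\tau$, it sets $p\leftarrow p\oplus\pi$ and repeats this step. Otherwise it sets $p_i^{t+1}=p$.
>
> Client $i$ outputs $\bar p_i$, the uniform mixture of $p_i^{T_0},\dots,p_i^{T-1}$.

Step 4 terminates because the loss is nonnegative. On each prompt an ensemble has the form $\sqrt p=\sum_m c_m\sqrt{\pi_m}$, where the coefficients $c_m\ge0$ are determined by the pairwise distances between members. Normalization forces $\sum_m c_m^2\le1$, so $p\le\sum_m\pi_m$. Rejection sampling from the members therefore uses $k$ proposals on average.

## 4 Theory

### 4.1 Communication Complexity

The cost depends on a bound $d$ on $\ln|V_i|$, a bound $L$ on the log-loss of a response, a prompt shift $\sigma$, and a coverage constant $C\ge1$. Section 4.2 defines these formally. For a failure probability $\delta\in(0,1)$, put $\bar\varepsilon=\varepsilon+\sigma$ and

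$$
\begin{gathered}
\eta=\frac{\gamma^3\varepsilon}{1000\,CK\Lambda\bar\varepsilon},\qquad \tau=\eta^2\bar\varepsilon,\qquad T_0=\Big\lceil\frac{8K\Lambda^2}{\gamma}\Big\rceil,\qquad T=T_0+\Big\lceil\frac1\eta\Big\rceil,\\
D=d+\ln\frac{5KT}{\delta},\qquad M=\Big\lceil\frac{36LD}{\eta^2\tau}\Big\rceil .
\end{gathered}\tag{1}
$$

The protocol broadcasts $TM$ responses. This is always polynomial in $K,C,L,d,1/\varepsilon,1/\gamma$ and $\ln(1/\delta)$. For fixed $\gamma$ and $\sigma\le\varepsilon$,

$$T=O(K\Lambda^2+CK\Lambda),\qquad M=O\big((CK\Lambda)^4LD/\varepsilon\big).$$

If responses have at most $\ell$ tokens and token probabilities are at least $e^{-b}$, one can take $L=b\ell$. The number of responses is then linear in their length.

### 4.2 Convergence

**Assumption 1 (Candidates).** For each client $i$:

1. $\ln|V_i|\le d$, and $\pi(y\mid x)\ge e^{-L}$ for all $\pi\in V_i$, $x$ and $y$, where $L\ge1$.
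2. Every $\pi\in V_i$ has $\mathrm{err}_{P_i}(\pi)\le\varepsilon$.
3. Some $\pi_i^\circ\in V_i$ has $\mathrm{err}_Q(\pi_i^\circ)\le\tau$.

Item 3 holds in particular if $p^\star\in V_i$. The client does not know which candidate is $\pi_i^\circ$, and all the others may be arbitrarily wrong outside its domain.

**Assumption 2 (Public prompts).** $Q$ is within total variation $\sigma$ of some mixture of $P_1,\dots,P_K$.

The value $\sigma=1$ is always valid. Call a measure $P$ **$C$-covered** if $P\le CQ$ and $P\le\sum_i\alpha_iP_i$ for some probability vector $\alpha$. For example, if $Q=\frac1K\sum_iP_i$, then $Q$ is $1$-covered and each $P_i$ is $K$-covered.

The analysis uses the potential

$$\Phi(p)=\mathbb E_Q\,\Psi(u_p),\qquad \Psi(u)=\int_0^u\omega(s)\,ds .$$

On $[0,1]$, the function $\Psi$ is convex, increasing and $1$-Lipschitz, with $u/2\le\Psi(u)\le u$.

**Lemma 1 (Training on arbitrary text).** *Suppose Assumption 1 holds with the parameters (1). Fix a client and any model $q$. If the training pairs are drawn independently with $x\sim Q$ and $y\sim q(\cdot\mid x)$, then with probability at least $1-\delta/(KT)$ the ensemble $p$ from steps 3 and 4 satisfies*

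$$\Phi(p)\le\Phi(q)+14\eta\big(\mathrm{err}_Q(q)+\bar\varepsilon\big).$$

**Theorem 1 (Merging from sampled text).** *Under Assumptions 1 and 2, run Algorithm 1 with the parameters (1). With probability at least $1-\delta$, for every client $k$ and every $C$-covered measure $P$,*

$$\mathrm{err}_P(\bar p_k)\le(1+5\gamma)\,\varepsilon .$$

**Remark.** The proofs are in Appendix A. Nothing is assumed about the initial pseudo-labels: on every prompt, $K-1$ clients may agree on a wrong answer. The shift $\sigma$ affects the cost but not the final error, so most public prompts may lie outside every client's domain. The searches in steps 3 and 4 need not be exact. It suffices that each returns a candidate whose loss is at most $\tau$ above the loss obtained with $\pi_i^\circ$.

**Corollary 1 (Minimax rate).** *Let client $i$ have $n$ independent examples from $P_i\times p^\star$ and a class $\Pi_i\ni p^\star$ of at most $e^d$ models, each bounded below by $e^{-L}$. Put $\beta=d+\ln(2K/\delta)$ and assume $n\ge3\beta$. Let $V_i$ contain the models whose total private log-likelihood is within $\beta$ of the maximum. If $Q=\frac1K\sum_iP_i$, then with probability at least $1-2\delta$ Algorithm 1 achieves*

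$$\max_{i,k}\ \mathrm{err}_{P_i}(\bar p_k)\le\frac{3\beta}{n}$$

*using $\tilde O(K^2)$ rounds of $\tilde O(K^8Ln)$ responses. The same error on $Q$ takes $\tilde O(K)$ rounds of $\tilde O(K^4Ln)$ responses. Here $\tilde O$ hides only powers of $\ln(Kn)$.*

The rate $d/n$ for the worst domain is optimal even with all data centralized. To see this, let one client's prompts be uniform on $\lfloor d\rfloor$ points that no other client sees, each with a binary response of unknown bias. Assouad's lemma [15] gives error $\Omega(d/n)$ on that domain.

Theorem 1 also applies when the required public inputs must themselves be generated. Suppose a full response has $H$ steps, a model predicts one step, and its prompt includes the earlier steps. Let $\mu_m$ be the law of $(x,y_1,\dots,y_m)$ when $x\sim Q$ and the steps follow $p^\star$.

**Corollary 2 (Composition).** *Suppose Assumption 1 holds with $p^\star\in V_i$, and each of $\mu_0,\dots,\mu_{H-1}$ is a mixture of the $P_i$. After $H$ runs of Algorithm 1, with probability at least $1-H\delta$, every client holds an $H$-step generator whose joint law with the prompt is within total variation $2H\sqrt\varepsilon$ of $\mu_H$.*

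Here each step may be known to a different client, so no client need initially produce a correct full response.

### 4.3 Limits of Server-Side Consensus

A **single-model client** has a candidate set $V_i$ and a penalty $\mathrm{pen}_i:V_i\to[0,\infty)$. It starts from a minimizer of the penalty. Given a nonempty weighted training set, it moves to the minimizer of $\mathrm{CE}+\mathrm{pen}_i$ over $V_i$, breaking ties in a fixed order. The weights are nonnegative and sum to one.

A **server with budget $B$** may adaptively send any training sets to any clients. It may also request a sample, on any prompt, from any model that a client has held. The number of requests plus the total number of pairs sent is at most $B$. The server knows $\mathcal X$, $\mathcal Y$ and $Q$, observes only the responses, and has unlimited computation. This covers any encoder, clustering rule, reweighting, or rewriting of responses.

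**Theorem 2 (No server suffices).** *Let $K\ge5$, $B\ge2$, $\varepsilon\in(0,1/10]$ and $\rho\in(0,1]$. There are finite sets $\mathcal X,\mathcal Y$, with $Q$ uniform, such that every server with budget $B$ has an instance with these properties.*

1. *Assumptions 1 and 2 hold with $p^\star\in V_i$, $\sigma=0$, $L=O(\ln B)$ and $d=O\big(\rho^{-1}\ln^2B\,\ln\frac{KB}{\rho\varepsilon}\big)$. Also $P_i\le2KQ$ and $\mathrm{pen}_i(p^\star)=\rho$.*
2. *With probability at least $0.98$, every model $p$ ever held by a single-model client $i$ has $\mathrm{err}_{P_k}(p)\ge3/4$ for all $k\ne i$.*

For fixed $K,\varepsilon,\rho$, Algorithm 1 reaches error $2\varepsilon$ on every domain of these instances with $\mathrm{polylog}(B)$ responses. If $\rho\le\tau$, it does so even when its searches use the same penalty. The separation is therefore exponential.

*Proof sketch.* Correct and incorrect responses form large random sets, so the server learns nothing from reading them. On each prompt, the fitted model follows a weighted majority of its training responses and its initial answer. Iterated weighted majorities can side with at most one of the $K$ possible lone experts. Correct responses thus remain too rare for $p^\star$ to win a fit. Appendix B gives the full proof.

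Consensus rules also distort the target when all clients are already correct. The next statement is an instance of the uniqueness of symmetric unbiased estimators [16].

**Proposition 1.** *Consider a randomized rule that maps an unordered list of $K$ responses to one response. Unless it returns a uniformly random entry of the list, the set of distributions $p$ for which independent inputs from $p$ give an output with law $p$ has measure zero in the simplex.*

*Proof.* Let $\Gamma(y\mid\mathbf n)$ be the output probability given the vector $\mathbf n$ of response counts. The probability of output $y$, minus $p(y)$, equals

$$\sum_{\mathbf n}\binom K{\mathbf n}p^{\mathbf n}\Big(\Gamma(y\mid\mathbf n)-\frac{n_y}K\Big).$$

This homogeneous polynomial vanishes on a positive-measure subset of the simplex only if all its coefficients vanish. ∎

## 5 Discussion and Conclusion

Sampled text can give every client the accuracy guaranteed to each domain's expert, with communication independent of model size. In the worst case, this depends on how clients train. Ensembles succeed with a server that reads nothing, whereas penalized single models can defeat every server.

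The results are statistical. They assume a search oracle over each candidate set and exact evaluation of blends, and the constants and powers of $K$ are far from practical. Clients must be honest and share one target, and we make no privacy claim. We also do not obtain the further factor of $K$ that centralized training can gain in average error. Theorem 2 leaves open the case of exactly zero penalty, and it does not rule out gains from an encoder that carries information about correctness. The main remaining question is whether gradient-trained, token-level ensembles satisfy a version of Lemma 1.

## A Convergence Proofs and Supporting Lemmas

We repeatedly use the following consequence of Markov's inequality. If $W_1,\dots,W_M$ are independent copies of $W\ge0$ and $\mathbb EW\le1+A$, then

$$\Pr\Big[\sum_j\ln W_j>MA+s\Big]\le e^{-s}.\tag{2}$$

### A.1 Two Properties of Blending

**Lemma 2 (Retention).** *Every ensemble $p$ of client $i$ has $\mathrm{err}_{P_i}(p)\le\varepsilon/(1-\gamma)$.*

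*Proof.* The vector $(1-a_x)\sqrt p+a_x\sqrt\pi$ has Euclidean norm at most one. Normalizing it can only increase its inner product with $\sqrt{p^\star}$. Hence

$$u_{p\oplus\pi}\le(1-a_x)u_p+a_xu_\pi\le\big(1-\eta(1-\gamma)\big)u_p+\eta u_\pi .$$

Integrate over $P_i$, use $\mathrm{err}_{P_i}(\pi)\le\varepsilon$, and induct on the size. ∎

**Lemma 3 (A test inequality).** *Let $p,\pi,q$ be distributions on $\mathcal Y$ with $p,\pi>0$. Let $a\in(0,1)$, and let $p'$ be the distribution with $\sqrt{p'}\propto(1-a)\sqrt p+a\sqrt\pi$. With $u=h^2(p,\pi)$ and $v=h^2(q,\pi)$,*

$$\sum_y q\sqrt{p/p'}\le1+2a\Big(\frac v{1-a}-(1-a)u\Big).$$

*Proof.* Put $m=(1-a)\sqrt p+a\sqrt\pi$. Since $q/m\ge2\sqrt q-m$,

$$\sum_y\frac{q\sqrt\pi}m\ge2(1-v)-\big(1-(1-a)u\big)=1-2v+(1-a)u .$$

Substituting $\sqrt p=(m-a\sqrt\pi)/(1-a)$ gives

$$\sum_y\frac{q\sqrt p}m\le1-au+\frac{2av}{1-a}.$$

Also $\|m\|^2=1-2a(1-a)u$, so $\|m\|\le1-a(1-a)u\le1$. Since $\sqrt{p'}=m/\|m\|$, it remains to multiply these bounds and use

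$$(1-au)\big(1-a(1-a)u\big)\le1-a(2-a)u+a^2u=1-2a(1-a)u.\qquad∎$$

### A.2 Proof of Lemma 1

Write $\pi^\circ=\pi_i^\circ$. On each prompt let $v=h^2(q,\pi^\circ)$, and for an ensemble $p$ let $u=h^2(p,\pi^\circ)$. Put $\bar v=\mathbb E_Qv$. Below, $\mathbb E$ without a subscript is over $Q$, and $\widehat{\mathbb E}$ is the average over the training pairs. Note that $\eta\le1/8$.

**A. Concentration.** We claim that with probability at least $1-\delta/(KT)$, the following hold for every $k$ and every ensemble $p$ of size $k$:

$$2\eta\,\mathbb E\Big[\omega(u)\Big((1-\eta)u-\frac v{1-\eta}\Big)\Big]\le\frac{\mathrm{CE}(p)-\mathrm{CE}(p\oplus\pi^\circ)}2+\frac{kD}M,\tag{3}$$

$$\widehat{\mathbb E}\ln\frac pq\le\frac{kD}M,\tag{4}$$

$$\widehat{\mathbb E}\ln\frac q{\pi^\circ}\le18L\bar v+\frac{LD}M.\tag{5}$$

For (3), apply (2) to $W=\sqrt{p/(p\oplus\pi^\circ)}$, using Lemma 3 on each prompt with $a=\eta\,\omega(u)\le\eta$. For (4), take $W=p/q$. For a fixed ensemble, each inequality fails with probability at most $e^{-kD}$.

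For (5), let $r=q/\pi^\circ\le e^L$ and $\lambda=1/L\le1$. We have

$$r^{1+\lambda}-1-(1+\lambda)(r-1)\le9(\sqrt r-1)^2 .$$

Indeed, for $r\le4$, the bound $r^\lambda\le1+\lambda(r-1)$ shows that the left side is at most $\lambda(r-1)^2\le9(\sqrt r-1)^2$. For $4\le r\le e^L$, it is at most $(e-1)r\le4(e-1)(\sqrt r-1)^2$. Taking expectations under $Q\times\pi^\circ$ gives $\mathbb E_{Q\times q}\,r^\lambda\le1+18\bar v$. By (2), inequality (5) fails with probability at most $e^{-D}$.

There are at most $e^{kd}$ ensembles of size $k$. The total failure probability is therefore at most

$$2\sum_{k\ge1}e^{k(d-D)}+e^{-D}\le5e^{d-D}=\frac\delta{KT}.$$

**B. The size of the fitted ensemble.** Now let $p$ be the fitted ensemble, of size $k$. We allow the inexact searches described after Theorem 1. The first member has loss at most $\mathrm{CE}(\pi^\circ)+\tau$, and each later member lowers the loss by more than $\tau$. By (4) and (5),

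$$(k-2)\tau\le\widehat{\mathbb E}\ln\frac p{\pi^\circ}\le\frac{kD}M+18L\bar v+\frac{LD}M .$$

By (1), $D/M\le LD/M\le\eta^2\tau/36\le\tau/2$. Hence $k\le5+36L\bar v/\tau$. Using $D/M\le\eta^2\tau/(36L)$, we obtain

$$kD/M\le\tau+\eta^2\bar v .\tag{6}$$

**C. The stopping rule.** At termination, $\mathrm{CE}(p)-\mathrm{CE}(p\oplus\pi^\circ)\le2\tau$. Insert this and (6) into (3), and divide by $2\eta(1-\eta)$. Since $(1-\eta)^{-2}\le1+3\eta$ and $\omega\le1$,

$$\mathbb E[\omega(u)(u-v)]\le3\eta\bar v+\frac{2\tau+\eta^2\bar v}{\eta}=4\eta\bar v+2\eta\bar\varepsilon .$$

Convexity gives $\Psi(u)-\Psi(v)\le\omega(u)(u-v)$. Thus

$$\mathbb E\Psi(u)\le\mathbb E\Psi(v)+4\eta\bar v+2\eta\bar\varepsilon .\tag{7}$$

**D. Passing from $\pi^\circ$ to $p^\star$.** Let $w=u_{\pi^\circ}$, so that $\mathbb Ew\le\eta^2\bar\varepsilon$. Write $e_q=\mathrm{err}_Q(q)$. The triangle inequality for $h$ gives

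$$v\le(1+\eta)u_q+2w/\eta,\qquad u_p\le(1+\eta)u+2w/\eta .$$

The first bound implies $\bar v\le2e_q+\bar\varepsilon$ and $\mathbb E\Psi(v)\le\Phi(q)+\eta e_q+2\eta\bar\varepsilon$. So (7) becomes

$$\mathbb E\Psi(u)\le\Phi(q)+9\eta e_q+8\eta\bar\varepsilon .$$

In particular, $\mathbb Eu\le2\,\mathbb E\Psi(u)\le5e_q+2\bar\varepsilon$. The second bound now gives

$$\Phi(p)\le\mathbb E\Psi(u)+\eta\,\mathbb Eu+2\eta\bar\varepsilon\le\Phi(q)+14\eta e_q+12\eta\bar\varepsilon .\qquad∎$$

### A.3 Proof of Theorem 1

Given the past, the pairs in round $t$ are independent draws from $Q\times q^t$, where $q^t=\frac1K\sum_ip_i^t$. With probability at least $1-\delta$, the conclusion of Lemma 1 holds for all clients and rounds. We work on this event.

Put $\kappa=\gamma/(K\Lambda)$, and note that $\eta\le\kappa/1000$. Write $u_i^t=u_{p_i^t}$ and $z_i^t=u_i^t+\varepsilon$. Define

$$s_t=\Big(\max_i\sqrt{z_i^t}-\min_i\sqrt{z_i^t}\Big)^2,\qquad S_t=\mathbb E_Qs_t,\qquad\Phi_t=\frac1K\sum_i\Phi(p_i^t).$$

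**Pooling lowers the potential.** Fix a prompt and omit the index $t$. Let $\bar u$ and $\bar z$ be the averages over clients. Up to an affine function, $\Psi(u)$ equals $(\gamma/\Lambda)z\ln z$ with $z=u+\varepsilon$. Using $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$,

$$\frac1K\sum_i\Psi(u_i)-\Psi(\bar u)\ge\kappa\sum_i\big(\sqrt{z_i}-\sqrt{\bar z}\big)^2\ge\frac{\kappa s}2 .$$

Convexity of $h^2$ gives $u_q\le\bar u$. Therefore

$$\Phi(q^t)\le\Phi_t-\kappa S_t/2 .\tag{8}$$

**Large error forces disagreement.** By Lemma 2, for every probability vector $\alpha$,

$$\int\min_iu_i^t\ d\Big(\sum_j\alpha_jP_j\Big)\le\frac\varepsilon{1-\gamma}\le2\varepsilon .\tag{9}$$

Assumption 2 then gives $\mathbb E_Q\min_iu_i^t\le2\varepsilon+\sigma\le2\bar\varepsilon$. Since $\max_iz_i^t\le2\min_iz_i^t+2s_t$,

$$\max\{\Phi_t,\ \mathrm{err}_Q(q^t)\}\le\mathbb E_Q\max_iu_i^t\le5\bar\varepsilon+2S_t .\tag{10}$$

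**Contraction.** Combining Lemma 1 with (8) and (10), and using $28\eta\le\kappa/4$, gives

$$\Phi_{t+1}\le\Phi_t-\frac\kappa4S_t+84\eta\bar\varepsilon .\tag{11}$$

By (10), $S_t\ge(\Phi_t-5\bar\varepsilon)/2$. Since $84\eta\le\kappa/8$,

$$\Phi_{t+1}-6\bar\varepsilon\le(1-\kappa/8)(\Phi_t-6\bar\varepsilon).$$

As $\Phi_0\le1$ and $T_0\ge8\Lambda/\kappa$, we obtain $\Phi_{T_0}\le6\bar\varepsilon+e^{-\Lambda}\le7\bar\varepsilon$.

**Telescoping.** Let $\bar S$ be the average of $S_t$ over $T_0\le t<T$. Sum (11) over these rounds, using $\Phi_T\ge0$ and $T-T_0\ge1/\eta$. This gives $\kappa\bar S/4\le91\eta\bar\varepsilon$. By (1),

$$C\bar S\le0.364\,\gamma^2\varepsilon .$$

For every client $k$ and every prompt,

$$u_k^t\le\min_iu_i^t+2\sqrt{\big(\min_iu_i^t+\varepsilon\big)s_t}+s_t .$$

Integrate against a $C$-covered measure $P$ and average over $T_0\le t<T$. Convexity of $h^2$, Cauchy–Schwarz and (9) yield

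$$\mathrm{err}_P(\bar p_k)\le\frac\varepsilon{1-\gamma}+2\sqrt{3\varepsilon\,C\bar S}+C\bar S\le(1+2\gamma+2.1\gamma+0.2\gamma)\varepsilon\le(1+5\gamma)\varepsilon.\qquad∎$$

### A.4 Proofs of the Corollaries

**Corollary 1.** We use the standard likelihood argument. Apply (2) to the private sample with $W=\pi/p^\star$ and with $W=\sqrt{\pi/p^\star}$. With probability at least $1-\delta$, for all $i$ and all $\pi\in\Pi_i$,

$$\sum\ln\frac\pi{p^\star}\le\beta,\qquad\frac12\sum\ln\frac\pi{p^\star}\le-n\,\mathrm{err}_{P_i}(\pi)+\beta .$$

The first inequality shows that $p^\star\in V_i$. Every $\pi\in V_i$ has $\sum\ln(\pi/p^\star)\ge-\beta$, so the second gives $\mathrm{err}_{P_i}(\pi)\le\varepsilon:=3\beta/(2n)$.

Apply Theorem 1 with $\sigma=0$, $\gamma=1/5$, and $C=K$ or $C=1$. The costs follow from $\Lambda\le\ln(1+n)$ and $D/\varepsilon=O(n\ln T)$. ∎

**Corollary 2.** Let $\mu_{k,m}$ be the law of $(x,y_1,\dots,y_m)$ when client $k$ generates the steps using its outputs from runs $1,\dots,m$. Thus $\mu_{k,0}=Q$.

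In run $m$, use $\sigma=1$, $C=K$ and $\gamma=1/5$. Draw each public prompt from $\frac1K\sum_k\mu_{k,m-1}$ by asking a random client to extend a fresh prompt from $Q$. The common part $P=\mu_{m-1}\wedge\mu_{k,m-1}$ is then $K$-covered. By Theorem 1, the output of this run satisfies

$$\int\mathrm{TV}(\bar p_k,p^\star)\,dP\le\sqrt{2\,\mathrm{err}_P(\bar p_k)}\le2\sqrt\varepsilon .$$

The common part of $\mu_m$ and $\mu_{k,m}$ dominates $P\times\min(p^\star,\bar p_k)$. Its mass is thus at least that of $P$ minus $2\sqrt\varepsilon$. Summing over the $H$ runs proves the claim. ∎

## B Detailed Analysis of Single-Model Clients

This appendix proves Theorem 2.

**Parameters.** Put

$$\xi=\frac1{400B},\qquad b=400B^2,\qquad|\mathcal Y|=1600Bb,\qquad\ell=\ln\Big(1+\frac{(1-\xi)|\mathcal Y|}{b\,\xi}\Big),$$

$$s=\frac52\ln(200B),\qquad\lambda=\frac\rho{\ell s},\qquad|\mathcal X|=N=\Big\lceil\frac{2K}{\lambda\varepsilon}+8K\ln(200K)\Big\rceil .$$

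**A random instance.** Independently for each prompt $x$, draw a uniform owner $c(x)\in\{1,\dots,K\}$ and uniformly random disjoint sets $G_x,J_x\subset\mathcal Y$ of size $b$. Call responses in $G_x$ *good*, those in $J_x$ *junk*, and all others *neutral*. Let $P_i$ be uniform on the prompts owned by $i$.

For $\theta\in\{0,1\}^{\mathcal X}$, define a model $p_\theta$ as follows. With probability $\xi$ it draws uniformly from $\mathcal Y$. Otherwise it draws uniformly from $G_x$ if $\theta_x=1$, and from $J_x$ if $\theta_x=0$.

The target $p^\star$ has $\theta\equiv1$. The *default* of client $i$ is $\theta_x=\mathbf 1[c(x)=i]$. The set $V_i$ contains $p^\star$ and the *sparse* models, which differ from the default on at most $1/\lambda$ prompts. A sparse model has penalty $\ell\lambda$ per changed prompt, and $p^\star$ has penalty $\ell\lambda s=\rho$. Ties favor the vector $\theta$ with fewer ones.

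**The assumptions hold.** Call the instance *balanced* if every client owns at least $N/(2K)$ prompts. By a Chernoff bound, this fails with probability at most $Ke^{-N/(8K)}\le1/200$.

On a balanced instance, $Q$ is a mixture of the $P_i$, and $P_i\le2KQ$. A sparse model changes at most an $\varepsilon$ fraction of any domain, so its error on its own domain is at most $\varepsilon$. We may take $L=\ln(|\mathcal Y|/\xi)$, and $|V_i|\le1+(N+1)^{1/\lambda}$. This proves item 1.

On a prompt with $\theta_x=0$, the error is at least $1-2\sqrt\xi-\xi\ge0.89$. A sparse model therefore has error at least $0.89(1-\varepsilon)>3/4$ on every other domain. It remains to show that, with high probability, no client ever selects $p^\star$.

**The best sparse model.** Fix a training set for client $i$. Let $g_x$ and $j_x$ be the total weights of good and junk responses at $x$. Put $w_x=g_x+j_x$ and $e_x=\mathbf 1[c(x)=i]$.

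Up to a common additive constant and the factor $\ell$, the objective of a sparse model is a sum over prompts. The choice $\theta_x=1$ costs $j_x+\lambda(1-e_x)$, and $\theta_x=0$ costs $g_x+\lambda e_x$. Minimizing separately gives

$$\theta_x=1\iff2g_x-w_x+\lambda(2e_x-1)>0 .\tag{12}$$

This differs from the default only where $w_x\ge\lambda$, so the resulting model is sparse. On the same scale, the objective of $p^\star$ is $\sum_xj_x+\lambda s$.

**An ideal experiment.** In the ideal experiment, clients always follow (12). A request at $x$ returns a uniformly random string that has not yet appeared at $x$. The string receives a hidden label: good if the queried model has $\theta_x=1$, and junk otherwise. A string first introduced at $x$ by the server is neutral. The server's view in this experiment is independent of the owners.

We couple this with the real experiment. Given the owners and the history with its labels, the sets $G_x,J_x$ are uniform subject to the labels of the strings seen so far. Hence a newly generated string is uniform among the unseen ones. Until a client selects $p^\star$, the experiments can differ only through the following events:

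- A request uses the uniform component, which has probability $\xi$.
- A draw from $G_x$ or $J_x$ repeats an earlier string, which has probability at most $B/b$.
- A new string introduced by the server lies in $G_x\cup J_x$, which has probability at most $2b/(|\mathcal Y|-B)$.

Each bound is at most $1/(400B)$. Each unit of budget is exposed to at most two of these events, so their total probability is at most $1/200$.

**Majorities side with at most one owner.** Condition on the server's entire view in the ideal experiment. All weights $w_x$ are now fixed, and the owners remain independent and uniform.

We claim that each bit $\theta_x$ is a function of $c(x)$ alone and equals one for at most one value of $c(x)$. The same then holds for the indicator that a given response at $x$ is good. This is the classical closure property of weighted majorities, which we verify directly.

The claim holds for the defaults. Suppose it holds before a training call, and view $g_x,e_x$ as functions of the owner. Then

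$$\sum_{c=1}^Kg_x(c)\le w_x,\qquad\sum_{c=1}^Ke_x(c)=1 .\tag{13}$$

For two distinct owners, the two scores in (12) therefore sum to at most zero. They cannot both be positive, which proves the claim.

**The target does not win.** Fix a training call to client $i$, and ignore prompts with $w_x=0$. Let $m_x=\min(\lambda,w_x)$. Set $Z_x=0$ if $c(x)=i$. Otherwise let $Z_x$ be $2g_x-w_x$ clipped to $[-m_x,m_x]$.

At prompt $x$, the cost of the best sparse model minus $j_x$ is at most zero if $c(x)=i$. Otherwise it equals $\min(\lambda,2g_x-w_x)$. In both cases it is at most $Z_x$. So $p^\star$ can be selected only if $\sum_xZ_x\ge\lambda s$.

For an owner $c\ne i$ with $g_x(c)\le w_x/2$, we have

$$Z_x\le m_x\big(2g_x(c)/w_x-1\big).$$

By (13), at most one owner has $g_x(c)>w_x/2$. For that owner, the same bound holds with an extra term $m_x$. Summing over $c\ne i$ and using (13) again,

$$\mathbb EZ_x\le\frac{2-(K-1)+1}K\,m_x\le-\frac{m_x}5 .$$

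The variables $Z_x$ are independent. With $t=2/(5\lambda)$, Hoeffding's lemma gives

$$\mathbb Ee^{tZ_x}\le\exp\big(-tm_x/5+t^2m_x^2/2\big)\le1 .$$

Hence $\Pr[\sum_xZ_x\ge\lambda s]\le e^{-2s/5}=1/(200B)$. There are at most $B$ training calls, so this happens in some call with probability at most $1/200$.

**Conclusion.** Except with probability $3/200$, the instance is balanced, the coupling succeeds, and every fitted model is sparse. By averaging, some fixed balanced instance has every fitted model sparse with probability at least $0.98$. This proves item 2. ∎
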